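# Fat Minimal Segments: The Sharp Exponent in Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimal segment, in the sense of Zhang and Xia, is a linearly dependent set of samples in general position within its own span. This paper determines how large a minimal segment an arbitrary sample set must contain. For fixed $r$, any $n$ pairwise nonparallel samples in $\mathbb R^r$ contain one of size $n^{1/(r-1)}$ up to a polylogarithmic factor, and this exponent is optimal. To our knowledge, the exponent was previously available only for $r\le3$. More generally, if nonincreasing size limits are imposed on the minimal segments of each rank, the largest possible number of samples is the product of the limits, up to logarithms. The proof rests on a point–hyperplane incidence bound that allows many points on lower-dimensional flats and is sharp up to logarithms in every dimension.

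**Keywords:** Minimal sample subspace · General position · Ramsey problem · Incidence bound · Hierarchical cutting

## 1 Introduction

Subspace segmentation divides a finite set of vectors into groups, each of which represents one subspace. Zhang and Xia [1] made this task depend on the samples alone by introducing minimal segments: dependent sets with no dependent subset of smaller rank. They proved that every sample set has a minimal subspace segmentation (MSS), and they gave a uniqueness theorem for segments that are fat, that is, have many samples. Their existence proof does not control size, since it may select a segment with only one more sample than its rank. It is therefore natural to ask how fat a minimal segment every large sample set contains.

In rank three this is a known problem in another language. Nonparallel samples are points of the projective plane, and a minimal segment is either a collinear set or a set in general position. Addressing a question of Gowers [2], Payne and Wood [3] showed that $O(t^2\log t)$ points contain one of the two with $t$ points.

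Cardinal, Tóth and Wood [4] showed that $O(t^d\log t)$ points of $\mathbb R^d$ contain $t$ points in general position or $t$ points on a hyperplane. This does not answer our question, because the points on the hyperplane may be highly degenerate within it. The greedy argument that continues inside the hyperplane guarantees a minimal segment of size only about $n^{2/(r(r-1))}$ in rank $r$.

We consider three issues for a set of $n$ samples in $\mathbb R^r$:

(1) The size of the largest minimal segment that must be present.

(2) The joint effect of separate size limits in the different ranks.

(3) The number of minimal segments needed to partition the samples.

Our contributions are as follows.

1. Suppose that minimal segments of rank $j$ have at most $t_j$ samples, where $t_2\ge\cdots\ge t_r\ge r$. The largest possible $n$ is $t_1t_2\cdots t_r$, up to logarithmic factors (Theorem 3). The greedy bound is $t_1t_2t_3^2\cdots t_r^{r-1}$.

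2. For pairwise nonparallel samples, the worst-case answers to (1) and (3) are $n^{1/(r-1)}$ and $n^{1-1/(r-1)}$, each within a factor $O((\log n)^{r-1})$ (Corollaries 1 and 2).

3. Under a nonconcentration condition on subspaces, the probability that $r$ random samples are dependent is at most polylogarithmically larger than the permitted weight of a single point (Theorem 2). No product structure is assumed.

4. The tool behind these results is an incidence bound for weighted points and hyperplanes under the same type of condition (Theorem 1).

The rank $r$ is fixed throughout, and we determine exponents but not the logarithmic factors. Our partitions allow two segments to have the same span. Example 1 shows that (1) and (3) become trivial if they are asked about an MSS itself.

Section 2 gives the definitions and elementary bounds. Section 3 proves the incidence bound. Section 4 applies it to minimal segments and compares the results with earlier work. Logarithms have base two, and $A\lesssim B$ means $A\le CB$ with $C$ depending only on $r$.

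## 2 Minimal Segments of a Sample Set

A sample set is a finite list of nonzero vectors in $\mathbb R^r$, where $r\ge2$. We write $[m]=\{1,\dots,m\}$.

### 2.1 Minimal Segments and Segmentations

The following is an equivalent form of the definition in [1].

**Definition 1.** A set of samples of rank $j$ is a *minimal segment* if it has more than $j$ samples and any $j$ of them are linearly independent. A linearly independent set of samples is *pure*.

Every dependent set contains a minimal segment, for instance an inclusion-minimal dependent subset. An MSS is a partition into minimal segments and at most one pure segment. Its segments must have distinct spans, and no sample of the pure segment may lie in the span of a minimal segment. These two requirements can exclude every fat segment.

**Example 1.** Take $n\ge6$ pairwise nonparallel samples in $\mathbb R^3$ that form $n/3$ disjoint dependent triples, with no other dependent triple. Choosing two samples from each triple gives a minimal segment of size $2n/3$. Nevertheless, the only MSS consists of the triples.

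Indeed, suppose that an MSS has a minimal segment of rank three. It then has no other segment of rank three and no pure segment. Each triple has a sample outside this segment, so that sample lies in a segment of rank two, which must be the whole triple. Nothing is left for the segment of rank three. Hence all the minimal segments are triples. The pure segment is then a union of triples, so it is empty.

We therefore study all the minimal segments contained in a sample set.

**Definition 2.** For integers $t_1\ge1$ and $t_2,\dots,t_r\ge r$, let $N(t_1,\dots,t_r)$ be the largest size of a sample set in $\mathbb R^r$ in which every minimal segment of rank $j$ has at most $t_j$ samples, for each $j$.

The limit $t_1$ bounds the number of mutually parallel samples. Thus $t_1=1$ means that the samples are pairwise nonparallel.

### 2.2 Elementary Bounds

Consider a subspace of dimension $j\ge2$ spanned by samples. Extend a basis of samples to a maximal set in which any $j$ samples are independent. This set has at most $t_j$ members, and every sample of the subspace lies in the span of $j-1$ of them. Induction on $j$ gives the greedy bound
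$$
N(t_1,\dots,t_r)\le t_1\prod_{j=2}^r t_j^{\,j-1}. \tag{1}
$$
A grid gives a much smaller lower bound.

**Proposition 1.** *If $t_2\ge\cdots\ge t_r\ge r$, then $N(t_1,\dots,t_r)\ge(2r)^{1-r}\,t_1t_2\cdots t_r$.*

*Proof.* Let $m_i=\lfloor t_i/r\rfloor\ge t_i/(2r)$. Take $t_1$ nonzero multiples of each vector $(1,z_2,\dots,z_r)$ with $z_i\in[m_i]$.

Let $Y$ be a minimal segment of rank $j\ge2$. If $z_j,\dots,z_r$ were all constant on $Y$, its rank would be at most $j-1$. Hence some $z_i$ with $i\ge j$ is nonconstant on $Y$. Each level set of $z_i$ in $Y$ lies in a proper subspace of $\operatorname{span}(Y)$, so it has at most $j-1$ samples. Therefore
$$
|Y|\le(j-1)m_i\le(j-1)m_j\le t_j. \qquad\square
$$

We will show that Proposition 1 has the right order up to logarithms.

## 3 Incidences of Spread Sets

To find a fat minimal segment, we need to show that few tuples of samples are dependent. This reduces to counting incidences between the samples and the hyperplanes that they span. We allow weights and represent hyperplanes by their normals, which makes the problem symmetric.

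A *point* is a one-dimensional subspace of $\mathbb R^r$. A *weighted set* $\mu$ is a finitely supported nonnegative measure on points. We write $|\mu|$ for its total weight and $\mu(U)$ for the weight of the points contained in a subspace $U$. Given weighted sets $\mu$ and $\nu$, a pair $(x,y)$ has weight $\mu(x)\nu(y)$, and we put
$$
I(\mu,\nu)=\sum_{x\perp y}\mu(x)\nu(y).
$$

**Definition 3.** Let $a>0$ and $Q\ge2$. A weighted set $\mu$ in $\mathbb R^r$ is *$(a,Q)$-spread* if
$$
\mu(U)\le aQ^{\dim U-1}\qquad\text{whenever }0<\dim U<r.
$$

This is an analogue for subspaces of the nonconcentration condition of Katz and Tao [5]. It is preserved when $\mu$ is restricted or $Q$ is increased. The grid $\{1\}\times[Q]^{r-1}$ with unit weights is $(1,Q)$-spread, because a point of an affine $k$-flat is determined by a suitable set of $k$ coordinates.

The proof divides space into successively smaller cells and decreases $Q$ accordingly. The part of a spread set belonging to a cell need not be spread with the smaller parameter. The next two subsections show that such a failure produces an incidence problem in one dimension less.

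### 3.1 Reduction to a Spread Set

**Lemma 1.** *Let $Q\ge2$, and suppose that every point has $\mu$-weight at most $a$. One can remove points from $\mu$, and give each removed point $x$ a subspace $U(x)\supset x$ of dimension at least two, so that the following hold.*

*(a) The remainder $\mu^0$ is $(a,Q)$-spread. Nothing is removed if $\mu$ is already $(a,Q)$-spread.*

*(b) For every point $y$, the removed points $x$ with $y\perp x$ and $y\not\perp U(x)$ have total weight at most $|\mu|/Q$.*

*Proof.* While the remainder is not spread, choose a violating subspace $U$ of smallest dimension $u$. Then $u\ge2$, and its current weight $w$ exceeds $aQ^{u-1}$. Remove all the remaining points in $U$, and set $U(x)=U$ for them.

If $y\not\perp U$, then $U\cap y^\perp$ has dimension $u-1$. By the choice of $u$, its weight just before the removal is at most $aQ^{u-2}<w/Q$. The removed groups are disjoint, so summing over them gives (b). $\square$

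### 3.2 Generic Projections and Sections

**Lemma 2.** *Let $r\ge3$, and let $h$ lie in no proper subspace spanned by points of $\mu$. Project these points orthogonally onto $h^\perp$. For every nonzero proper subspace $U$ of $h^\perp$, the points mapped into $U$ span a subspace of dimension at most $\dim U$. In particular, the image of an $(a,Q)$-spread set is $(a,Q)$-spread in $h^\perp$.*

*Proof.* Otherwise $\dim U+1\le r-1$ independent points have dependent images. Their span is then a proper subspace containing $h$. $\square$

For sections we use a theorem of Lovász [6]; a detailed proof is given by Raz and Wigderson [7]. If $\mathcal L$ is a finite family of two-dimensional subspaces of $\mathbb R^r$ and $h$ is generic, then
$$
\dim\sum_{\ell\in\mathcal L}(\ell\cap h^\perp)
=\min\ \sum_i\Big(\dim\sum_{\ell\in\mathcal L_i}\ell-1\Big), \tag{2}
$$
where the minimum is over all partitions $\{\mathcal L_i\}$ of $\mathcal L$ into nonempty parts. One generic $h$ works for all the subfamilies of a given finite family.

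**Lemma 3.** *Let $r\ge3$, and let $\mu$ and $\nu$ be $(a,Q)$-spread and $(b,Q)$-spread in $\mathbb R^r$. Suppose that some points $x$ of $\mu$ are each given one subspace $U(x)\supset x$ of dimension at least two. Then there are weighted sets $\mu',\nu'$ in $\mathbb R^{r-1}$ that are $(aQ,Q)$-spread and $(b,Q)$-spread, respectively, with $|\mu'|\le|\mu|$, $|\nu'|=|\nu|$, and*
$$
\sum_{(x,y):\ y\perp U(x)}\mu(x)\nu(y)\le I(\mu',\nu').
$$

*Proof.* Choose two-dimensional subspaces $\ell(x)$ with $x\subset\ell(x)\subseteq U(x)$, and choose a generic $h$. Move the weight of each such $x$ to the point $\ell(x)\cap h^\perp$ to obtain $\mu'$. Project $\nu$ onto $h^\perp$ to obtain $\nu'$. If $y\perp U(x)$, the two images are orthogonal, which gives the inequality. The set $\nu'$ is spread by Lemma 2.

Let $W\subset h^\perp$ have dimension $w$, where $1\le w\le r-2$. Apply (2) to the subspaces $\ell(x)$ whose sections lie in $W$. They can be partitioned into families whose spans have dimensions $e_i+1$, where $e_i\ge1$ and $\sum_i e_i\le w$. These spans are proper subspaces of $\mathbb R^r$, and they contain the corresponding points $x$. Since $Q\ge2$,
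$$
\mu'(W)\le\sum_i aQ^{e_i}\le aQ^w=(aQ)Q^{w-1}. \qquad\square
$$

### 3.3 Hierarchical Cuttings

We also use Chazelle's hierarchical cuttings [8]; see also [9]. For each $d$ there are constants $\rho\ge2$ and $C$ with the following property. Given $M$ hyperplanes in general position in $\mathbb R^d$ and $\rho^J\le M$, there is a tree of closed, possibly unbounded simplices with root $\mathbb R^d$ and depth $J$. Each nonleaf is subdivided by at most $C$ children. Level $j$ has at most $C\rho^{jd}$ simplices, and the interior of each is met by at most $M\rho^{-j}$ of the hyperplanes.

We need a version that allows weights and degeneracies. A hyperplane *crosses* a set if the set has points strictly on both sides of it.

**Lemma 4.** *There are constants $\rho\ge2$ and $C$, depending only on $d$, for which the following holds. Given a finite set $P\subset\mathbb R^d$, a finitely supported measure $\nu$ on affine hyperplanes, and $J\ge0$, there is a tree of depth $J$ whose nodes are convex polytopes, called cells, such that:*

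*(a) Level $j$ has at most $C\rho^{jd}$ cells. Each cell has at most $C$ vertices and at most $C$ children.*

*(b) At each level, every point of $P$ is assigned to exactly one cell, which contains it. Its cells form a path from the root.*

*(c) The hyperplanes crossing a cell of level $j$ have weight at most $2\rho^{-j}|\nu|$.*

*Proof.* Take $\lceil T\nu(H)\rceil$ copies of each hyperplane $H$, where $T$ is so large that their total number $M$ satisfies $\rho^J\le M\le2T|\nu|$. Perturb the copies into general position and apply Chazelle's theorem. Intersect the simplices with a fixed box containing $P$, assign the points down the tree, and discard the cells with no assigned point.

Let the perturbation tend to zero. Along a subsequence, the tree and the assignments are fixed and the vertices converge. The convex hulls of the limiting vertices satisfy (a) and (b). If $H$ crosses a limiting cell, then eventually all its perturbed copies meet the interior of the corresponding simplex. The crossing weight at level $j$ is therefore at most $M\rho^{-j}/T$, which gives (c). $\square$

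### 3.4 The Incidence Bound

**Theorem 1.** *For each $r\ge2$ there is a constant $C_r$ such that, if $\mu$ is $(a,Q)$-spread and $\nu$ is $(b,Q)$-spread in $\mathbb R^r$, then*
$$
I(\mu,\nu)\le C_r(\log Q)^{r-2}\Big(\frac{|\mu||\nu|}{Q}+abQ^{r-1}\Big). \tag{3}
$$

*Proof.* Write $B=|\mu||\nu|/Q+abQ^{r-1}$ and $L=\log Q$. We use induction on $r$. For $r=2$, each point is orthogonal to exactly one point, so
$$
I(\mu,\nu)\le\min\{b|\mu|,\,a|\nu|\}\le\sqrt{ab|\mu||\nu|}\le B.
$$

Let $r\ge3$. Since $(aQ)bQ^{r-2}=abQ^{r-1}$, Lemma 3 and the induction hypothesis give
$$
\sum_{(x,y):\ y\perp U(x)}\mu(x)\nu(y)\lesssim L^{r-3}B \tag{4}
$$
for any assignment $U(x)$ as in that lemma. The corresponding estimate holds for any two spread sets with their own parameters. It also holds with the roles of the two sets exchanged.

*The cells.* Choose a vector $e$ that is orthogonal to no point of $\mu$ and spans no point of $\nu$. In the affine space $\{z:\langle e,z\rangle=1\}$, of dimension $r-1$, each $x$ becomes an affine point and each $y^\perp$ becomes an affine hyperplane.

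Put $Q_j=Q\rho^{-j}$, and let $J$ be the largest integer with $Q_J\ge2$. Then $0\le J\le L$ and $Q_J<2\rho$. Apply Lemma 4 with depth $J$.

For a cell $\Delta$ of level $j$, let $\mu_\Delta$ be the restriction of $\mu$ to the points assigned to $\Delta$. Let $\nu_\Delta$ be the restriction of $\nu$ to those $y$ for which $y^\perp$ crosses $\Delta$, except that $\nu_\Delta=\nu$ at the root. Set
$$
B_\Delta=\frac{|\mu_\Delta||\nu_\Delta|}{Q_j}+abQ_j^{r-1}.
$$
Lemma 4 gives, for every $j$,
$$
\sum_{\Delta\text{ of level }j}B_\Delta
\le\frac{2|\mu||\nu|}{Q}+C\rho^{j(r-1)}abQ_j^{r-1}\lesssim B. \tag{5}
$$
Apply Lemma 1 to $\mu_\Delta$ and to $\nu_\Delta$ with parameter $Q_j$. The remainders $\mu_\Delta^0$ and $\nu_\Delta^0$ are $(a,Q_j)$-spread and $(b,Q_j)$-spread. Denote the subspaces given to the removed points by $U_\Delta(x)$ and $V_\Delta(y)$, respectively.

*Active pairs.* Call an orthogonal pair $(x,y)$ *active at level $j$* if $x$ belongs to $\mu_\Delta^0$ and $y$ belongs to $\nu_\Delta^0$, where $\Delta$ is the cell of $x$ at that level. All orthogonal pairs are active at level zero. By (5), the pairs active at level $J$ have weight at most
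$$
\sum_{\Delta\text{ of level }J}|\mu_\Delta||\nu_\Delta|\le Q_J\sum_{\Delta\text{ of level }J}B_\Delta\lesssim B.
$$

Every other orthogonal pair is active at some level $j<J$ and inactive at level $j+1$. Fix $j$. We show that these pairs have weight $\lesssim L^{r-3}B$. Let $\Delta$ and $\Delta'$ denote the cells of $x$ at levels $j$ and $j+1$. At least one of four cases occurs.

(i) *The point $x$ is a vertex of $\Delta'$.* For each $\Delta$ there are at most $C^2$ such points, each of weight at most $a$. Since $\dim x^\perp=r-1$, we have $\nu_\Delta^0(x^\perp)\le bQ_j^{r-2}$. The total weight is at most $C^2\sum_\Delta B_\Delta\lesssim B$.

(ii) *The point $x$ is not a vertex of $\Delta'$, and $y^\perp$ does not cross $\Delta'$.* Fix a line segment in $\Delta'$, depending only on $x$, that has $x$ in its relative interior. The function defining $y^\perp$ vanishes at $x$ and does not change sign on the line segment, so it vanishes on the whole of it. Hence $y$ is orthogonal to its two-dimensional linear span. By (4), the total weight is $\lesssim L^{r-3}B$.

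(iii) *The hyperplane $y^\perp$ crosses $\Delta'$, and $x$ was removed from $\mu_{\Delta'}$.* By Lemma 1(b) and (5), the pairs with $y\not\perp U_{\Delta'}(x)$ have weight at most
$$
\sum_{\Delta'}\frac{|\mu_{\Delta'}||\nu_{\Delta'}|}{Q_{j+1}}\lesssim B.
$$
Each $x$ has only one cell of level $j+1$, so it receives at most one subspace at this level. Thus (4) bounds the weight of the pairs with $y\perp U_{\Delta'}(x)$ by $O(L^{r-3}B)$.

(iv) *The hyperplane $y^\perp$ crosses $\Delta'$, and $y$ was removed from $\nu_{\Delta'}$.* As in (iii), the pairs with $x\not\perp V_{\Delta'}(y)$ have weight $\lesssim B$.

A point $y$ may receive different subspaces in different cells, so we count the remaining pairs cell by cell. Fix $\Delta$ and a child $\Delta'$. The pairs under consideration are active at level $j$, so they come from the spread sets $\mu_\Delta^0$ and $\nu_\Delta^0$. Apply (4) to these sets, with parameter $Q_j$, their roles exchanged, and the assignment $y\mapsto V_{\Delta'}(y)$. The pairs with $x\perp V_{\Delta'}(y)$ have weight $\lesssim L^{r-3}B_\Delta$. Each $\Delta$ has at most $C$ children, so (5) bounds the total by $O(L^{r-3}B)$.

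Summing over the $J\le L$ values of $j$ proves (3). $\square$

The next example, a standard lattice construction, shows that (3) is sharp apart from the logarithm.

**Example 2.** Let $d=r-1\ge2$, and let $k,l$ be positive integers. Give unit weights to
$$
x=(1,z_1,\dots,z_d),\qquad z_1,\dots,z_{d-1}\in[k],\quad z_d\in[dkl],
$$
$$
y=(c,c_1,\dots,c_{d-1},-1),\qquad c\in[kl],\quad c_1,\dots,c_{d-1}\in[l].
$$
Both sets are $(1,Q)$-spread with $Q=dkl$. Each $y$ is orthogonal to exactly $k^{d-1}$ of the points $x$. Hence $I(\mu,\nu)=(kl)^d$, while $|\mu||\nu|/Q=(kl)^d$ and $Q^{r-1}=d^d(kl)^d$.

## 4 Existence of Fat Minimal Segments

We first bound the probability that random samples are dependent. We then find a subspace in which this bound applies and extract a minimal segment from it.

### 4.1 Dependence of Random Samples

Theorem 1 has a hypothesis on the hyperplanes as well as on the points. The following proof shows that the hypothesis on the hyperplanes is automatic when they are spanned by random samples and grouped by weight.

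**Theorem 2.** *Let $q\ge2$ and $0<a\le1/q$. Let $\mu$ be an $(a,q)$-spread set in $\mathbb R^r$ with $|\mu|=1$, and suppose that $\mu(U)\le1/q$ for every proper subspace $U$. If $x_1,\dots,x_r$ are drawn independently from $\mu$, then*
$$
\Pr(x_1,\dots,x_r\text{ are linearly dependent})\lesssim a\,\big(\log(1/a)\big)^{(r-1)^2}.
$$

*Proof.* Put $\lambda=\log(1/a)\ge1$. For $r=2$, the probability is $\sum_x\mu(x)^2\le a$.

Let $r\ge3$. By Lemma 2, a generic projection to dimension $r-1$ preserves both hypotheses, and it also preserves dependence. By induction, the probability that $x_1,\dots,x_{r-1}$ are dependent is $\lesssim a\lambda^{(r-2)^2}$. It remains to treat the event that they span a hyperplane $H$ containing $x_r$.

Hyperplanes with $\mu(H)\le a$ contribute at most $a$. The others fall into at most $\lambda$ classes
$$
\delta/2<\mu(H)\le\delta,\qquad \delta=2^{-i}/q>a,\quad i=0,1,\dots.
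$$
Fix a class. If $y^\perp$ belongs to it, let $\nu(y)$ be the probability that $x_1,\dots,x_{r-1}$ span $y^\perp$. Otherwise let $\nu(y)=0$. The class contributes exactly $I=I(\mu,\nu)$, and
$$
I\ge\delta|\nu|/2. \tag{6}
$$

We show that $\nu$ is spread. Let $U$ have dimension $u$, where $1\le u\le r-1$. The condition $y\subset U$ means that $H=y^\perp$ contains $U^\perp$, which has dimension $r-u$. If $x_1,\dots,x_{r-1}$ span such an $H$, then some $u-1$ of them together with $U^\perp$ already span it. Fix their indices and condition on their values. This determines $H$, and the other $r-u$ draws all lie in $H$ with probability at most $\delta^{r-u}$. Summing over the index sets gives
$$
\nu(U)\le2^r\delta^{r-u}.
$$
Thus $\nu$ is $(b,Q)$-spread with $b=2^r\delta^{r-1}$, for every $Q\ge1/\delta$. For such $Q$, the set $\mu$ is $(a,Q)$-spread because $1/\delta\ge q$.

Choose $A\ge1$, depending only on $r$, such that $A\ge4C_r(r-1+\log A)^{r-2}$. Put $\Lambda=A\lambda^{r-2}$ and $Q=\Lambda/\delta$. Then $\log Q\le(r-1+\log A)\lambda$, so $C_r(\log Q)^{r-2}\le\Lambda/4$. Theorem 1 and (6) give
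$$
I\le\frac{\Lambda}{4}\Big(\frac{\delta|\nu|}{\Lambda}+2^ra\Lambda^{r-1}\Big)\le\frac I2+2^{r-2}a\Lambda^r.
$$
Hence $I\lesssim a\lambda^{r(r-2)}$. Summing over the classes completes the proof, since $r(r-2)+1=(r-1)^2$. $\square$

### 4.2 The Product Formula

An arbitrary sample set need not satisfy the hypotheses of Theorem 2. They do hold inside an overfull subspace of smallest dimension, and this gives the main result.

**Theorem 3.** *If $t_1\ge1$ and $t_2\ge\cdots\ge t_r\ge r$, then*
$$
\prod_{j=1}^r t_j\ \lesssim\ N(t_1,\dots,t_r)\ \lesssim\ t_1\prod_{j=2}^r t_j(\log t_j)^{r-1}.
$$

*Proof.* The lower bound is Proposition 1. For the upper bound, let $A\ge1$ be a large constant depending only on $r$, and put
$$
q_j=At_j(\log t_j)^{r-1},\qquad N_1=t_1,\qquad N_j=t_1q_2\cdots q_j\quad(j\ge2).
$$
Then $q_2\ge\cdots\ge q_r\ge2$. Suppose that a sample set obeys the size limits and has more than $N_r$ samples.

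Choose a nonzero subspace $U$ of smallest dimension $j$ that contains more than $N_j$ samples. The limit $t_1$ implies $j\ge2$. Let $\mu$ be the distribution of the point spanned by a uniformly random sample in $U$, and write $q=q_j$. If $W\subset U$ has dimension $w$ with $1\le w<j$, the choice of $j$ gives
$$
\mu(W)\le\frac{N_w}{N_j}=\frac1{q_{w+1}\cdots q_j}\le q^{-(j-w)}.
$$
Hence Theorem 2 applies in $U$ with $a=q^{-(j-1)}$. The probability $p$ that $j$ random samples in $U$ are dependent satisfies
$$
p\lesssim\Big(\frac{(\log q)^{j-1}}{q}\Big)^{j-1}.
$$

We finish with Spencer's deletion argument [10], as in [3, 4]. Draw $m=4t_j$ samples in $U$ independently and uniformly. Since $\log q\le(r+\log A)\log t_j$, the expected number of dependent $j$-element sets of draws is at most
$$
m^jp\lesssim m\Big(\frac{4(r+\log A)^{r-1}}{A}\Big)^{j-1}.
$$
For large $A$, this expectation is at most $m/4$. With probability at least $1/2$, there are therefore at most $m/2$ dependent sets. Delete one draw from each.

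At least $2t_j>j$ draws remain, and any $j$ of them are independent. They are distinct samples because $j\ge2$. They form a minimal segment of rank $j$ with more than $t_j$ samples, a contradiction. $\square$

The proof is constructive. The subspace $U$ is spanned by samples and can be found by enumeration, so the segment is obtained in expected $n^{O(r)}$ arithmetic operations.

**Corollary 1.** *Any $n>r$ pairwise nonparallel samples in $\mathbb R^r$ contain a minimal segment of size*
$$
\gtrsim\frac{n^{1/(r-1)}}{(\log n)^{r-1}}.
$$
*For every $n>r$, there is such a sample set in which every minimal segment has size at most $(r-1)\lceil n^{1/(r-1)}\rceil$.*

*Proof.* Let $s$ be the largest size of a minimal segment, and let $t=\max\{r,s\}$. Then $t\le n$ and $t\le rs$. Theorem 3 with limits $(1,t,\dots,t)$ gives $n\lesssim t^{r-1}(\log n)^{(r-1)^2}$, which proves the first claim.

For the second, take $n$ vectors of $\{1\}\times[m]^{r-1}$ with $m=\lceil n^{1/(r-1)}\rceil$, and argue as in Proposition 1. $\square$

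**Corollary 2.** *Let $r\ge3$. Any $n>r$ pairwise nonparallel samples in $\mathbb R^r$ can be partitioned into at most one pure segment and*
$$
\lesssim n^{1-1/(r-1)}(\log n)^{r-1}
$$
*minimal segments. Some such sets require $\gtrsim n^{1-1/(r-1)}$ minimal segments.*

*Proof.* Repeatedly remove a largest minimal segment until the remainder is independent. By Corollary 1, reducing the number of samples from $m$ to $m/2$ takes $\lesssim m^{1-1/(r-1)}(\log n)^{r-1}$ steps. These bounds form a geometric series. The last $r$ samples require at most $r$ further steps. The grid in Corollary 1 gives the lower bound, since a pure segment has at most $r$ samples. $\square$

If parallel samples are allowed, the limits $(t,\dots,t)$ give the sharp exponents $1/r$ and $1-1/r$ in the same way.

### 4.3 Necessity of the Hypotheses

Two known constructions show that neither the ordering of the limits nor the real field can be dropped from Theorem 3.

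**Example 3.** Balogh and Solymosi [11] constructed planar sets of $n$ points with no four collinear and no subset in general position larger than $n^{5/6+o(1)}$. Hence $N(1,3,t)\ge t^{6/5-o(1)}$ for infinitely many $t$. The product formula therefore fails for increasing limits.

**Example 4.** Keep each point of $\mathbb F_p^2$ independently with probability $p^{-1/2}$. With high probability, this gives $n\sim p^{3/2}$ points with $O(p^{1/2})$ on each line. Chen, Liu, Nie and Zeng [12] showed that the largest subset in general position then has size $p^{1/2+o(1)}$. As vectors of $\mathbb F_p^3$, these points have no minimal segment larger than $n^{1/3+o(1)}$.

Thus the greedy bound (1) has the right exponent in rank three over finite fields. In particular, Theorem 3 does not follow from rank inequalities valid over every field.

### 4.4 Comparison with Related Work

The closest results are those of [3] and [4]. Put $d=r-1$. For $n$ points of $\mathbb R^d$ with at most $\ell=O(\sqrt n)$ on a hyperplane, Cardinal, Tóth and Wood bound the number of dependent $(d+1)$-tuples by $O(n^d\log\ell)$. They use the bound of Elekes and Tóth [13],
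$$
O\Big(\frac{n^d}{k^{d+1}}+\frac{n^{d-1}}{k^{d-1}}\Big),
$$
for the number of hyperplanes that contain at least $k$ points and whose points are not concentrated on a smaller flat. Its second term dominates when $k>\sqrt n$ and cannot be removed in general. The grid that is extremal for our problem has $n^{1-1/d}$ points on a hyperplane, so it lies beyond this range for every $r\ge4$.

Theorem 2 covers both situations with $a=1/n$. The choice $q=\sqrt n$ allows $\sqrt n$ points on a hyperplane. The choice $q=n^{1/d}$ allows $n^{j/d}$ points on each affine $j$-flat, as in the grid. Corollary 1 thus keeps the exponent of the Ramsey theorem in [4], and it strengthens the alternative of $t$ points on a hyperplane to $t$ points in general position within a flat. The logarithmic factors in [3, 4] are smaller than ours, so Corollary 1 gives no improvement for $r=3$.

For $M$ points and $M'$ hyperplanes in real projective $d$-space, take unit weights and $Q=(MM')^{1/(d+1)}$ in Theorem 1. It gives $(MM')^{d/(d+1)}$ incidences up to logarithms, provided that each proper $j$-flat contains at most $Q^j$ of the points and lies in at most $Q^{d-1-j}$ of the hyperplanes. Brass and Knauer [14] and Apfelbaum and Sharir [15] obtained this main term by space decomposition when a fixed complete bipartite incidence graph is forbidden. Our hypothesis permits complete bipartite subgraphs of polynomial size.

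Related estimates were proved for homogeneous sets by Solymosi and Tóth [16], and for Cartesian products by Shkredov and Shparlinski [17]. In those settings, the assumed structure controls the points inside each cell. Lemmas 1 and 3 replace that control for arbitrary spread sets.

## 5 Conclusion

We determined the exponent of the largest minimal segment that every real sample set of fixed rank must contain. Grids are extremal up to logarithms, both for this problem and for partitions into minimal segments. They remain extremal when different nonincreasing limits are imposed in the different ranks.

Two questions remain. We do not know whether the logarithms in Theorem 3 can be removed; in rank three this is Gowers's question. Our constants also grow quickly with $r$, and the proof gives no useful estimate when $r$ is comparable to $\log n$.
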